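# LOCATING FLAT AND NONSMOOTH MINIMA OF CONSTRUCTIBLE REGRESSION FUNCTIONS AT A NEARLY PARAMETRIC RATE

Claude

*Autonomous unpublished manuscript*

We study the estimation of the minimizer of a regression function from noisy function values. The function is assumed to be continuous on a compact convex subanalytic set, to have a unique minimizer and to be constructible. The last property holds for analytic functions, and for the mean output of every bounded subanalytic simulation model whose random input has a subanalytic density. No differentiability at the minimum, convexity or growth condition is imposed. Under martingale difference errors with bounded variance, a single estimator based on a single deterministic design has almost sure error $O(n^{-1/2}(\log n)^C)$ for every such function, where $C$ depends on the function. Under Gaussian errors no sequential procedure achieves a fixed exponent $C$, even for convex analytic functions. This determines exactly which rates can hold throughout the class. The upper bound is pointwise in the regression function, and no computational efficiency is claimed.

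*AMS subject classifications.* 62L20, 62G20, 32B20.

*Key words and phrases.* Stochastic optimization, Kiefer–Wolfowitz problem, degenerate minimum, subanalytic geometry, optimal rates of convergence.

**1. Introduction.** Suppose that an experiment or a simulation can be run at any point $x$ of a set $\mathcal X\subset\mathbb R^d$ and returns a random variable $Z_x$ with unknown mean $f(x)$. We wish to estimate

$$\vartheta=\operatorname*{argmin}_{x\in\mathcal X}f(x)$$

from observations

$$Z_t=f(x_t)-W_t,\qquad t=1,\dots,n, \tag{1}$$

taken at design points $x_t$ of our choice.

Kiefer and Wolfowitz [17] approached this problem by a gradient recursion with estimated difference quotients, and Fabian [14] showed how to exploit higher derivatives. For $p$-smooth functions the optimal rate is $n^{-(p-1)/(2p)}$; see Chen [7] and Polyak and Tsybakov [22]. Its dependence on the dimension is determined in [2, 24]. Dippon [12] proved that a large family of randomized gradient estimates attains this rate, with $p$-smoothness required at the point of minimum only.

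For large $p$ these rates approach $n^{-1/2}$. They rest on two hypotheses: $f$ has a Taylor expansion of high order at $\vartheta$, and its Hessian there is nonsingular. Both concern an unknown function at an unknown point, and both fail in simple models. Maxima and case distinctions produce kinks, expectations produce terms such as $x^2\log x$, and a minimum may be flat along an unknown curve.

Much less is known without these hypotheses. For convex Lipschitz functions, Agarwal et al. [1] reach the minimal value within $n^{-1/2}$, up to logarithms. If $f-f(\vartheta)$ grows like $\|x-\vartheta\|^\kappa$, this locates $\vartheta$ at rate $n^{-1/(2\kappa)}$. Wang, Balakrishnan and Singh [23] bound the error in value for Hölder functions in terms of their level sets. In one variable, a smooth flat minimum of known order is a nondegenerate local minimum of a derivative, and the minimization of derivatives is treated by Akhavan, Louati and Tsybakov [3]. Tame geometry has been used for subgradient methods [8, 11] and for sample average approximation [20], where more than noisy values is observed. None of these results gives a rate near $n^{-1/2}$ in model (1) at a general flat or nonsmooth minimum.

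We replace both hypotheses by a condition that can be checked on the mechanism producing $Z_x$. Suppose that $Z_x$ is bounded and is computed from $x$ and finitely many uniform random numbers by a bounded number of arithmetic operations, comparisons and analytic functions on compact boxes. By a theorem of Cluckers and Miller [9], $f$ is then *constructible*. Theorem 2 provides one estimator such that, for every continuous constructible $f$ with a unique minimizer,

$$\|\widehat\vartheta_n-\vartheta\|=O\big(n^{-1/2}(\log n)^{C(f)}\big)\qquad\text{a.s.}$$

Thus flatness, nondifferentiability and the dimension affect only the power of the logarithm. By Theorem 3, this power cannot be bounded over the class by any sequential procedure. Corollary 4 then identifies the attainable rates. As in [12], the function is held fixed while $n$ grows. In learning theory such rates are called universal [6].

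The upper bound comes from a deterministic statement, Proposition 1. It divides the class into countably many sets, on each of which the minimizer is a Lipschitz function of $f$ up to a logarithmic factor. The prototype is Kahan's observation [15] that a multiple root of a polynomial is well conditioned under perturbations preserving its multiplicity. Our class is infinite dimensional, and variables cannot be eliminated by successive minimization. For instance, $\min_{0\le y\le1}(xy\log y+y)=-xe^{-1-1/x}$ is not constructible near $x=0$. Instead we use integrals of $f$ to recover a set of singularities containing $\vartheta$, then the singularities of that set, and so on. This leads to an analytic hypersurface through $\vartheta$ and allows an induction on the dimension.

Several devices are borrowed. Passing to a derivative with a simple zero is a form of deflation [18]. The relation between the singularities of a set and those of its squared distance function goes back to Poly and Raby [21]. Selecting the first acceptable hypothesis from a countable list follows Cover [10].

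Sections 3 and 4 state the upper and lower bounds, and Remark 5 discusses their limitations. Section 5 gives examples. All proofs are in Section 6.

**2. Notation.** A *box* is a product of bounded nondegenerate intervals with rational end points. For a measurable function $h$ on a box and $\varepsilon>0$, put $\|h\|_\varepsilon=(\int|h|^\varepsilon)^{1/\varepsilon}$. For a vector, both $\|\cdot\|$ and $\|\cdot\|_\varepsilon$ denote the Euclidean norm. A function on a bounded set is *moderate* if $\|h\|_\varepsilon<\infty$ for some $\varepsilon>0$. Sums, products and positive powers of nonnegative moderate functions are moderate. We write $U_r(x)$ for the open ball of radius $r$ about $x$, $D^\alpha$ for partial derivatives and $t_+=\max\{t,0\}$. The constant $C$ may change from line to line.

*Subanalytic* always means globally subanalytic. Such sets are obtained by Boolean operations and projections from inequalities involving polynomials and restricted analytic functions. The latter are functions analytic near a closed box and set equal to zero outside it. A function is subanalytic if its graph is; see [13]. A function on a subanalytic set is *constructible* if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions.

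Let $\Phi$ assign a vector, or a function on a box, to each member of a class $\mathcal G$ of functions on boxes. Consider a subset $\mathcal P\subset\mathcal G$ whose members have a common domain, and likewise their images. We call $\mathcal P$ a *piece* for $\Phi$ if for every $\varepsilon>0$ there are $\varepsilon'>0$ and $C\ge3$ such that, for $h,\tilde h\in\mathcal P$ and $0<\delta\le1/C$,

$$\|h-\tilde h\|_\varepsilon\le\delta\quad\Longrightarrow\quad\|\Phi h-\Phi\tilde h\|_{\varepsilon'}\le\delta\,(\log(1/\delta))^C. \tag{2}$$

The map $\Phi$ is *stable* if $\mathcal G$ is a countable union of pieces.

**3. Rate of convergence.** We work under the following conditions.

(A) The known set $\mathcal X\subset\mathbb R^d$ is compact, convex and subanalytic, and has nonempty interior.

(B) The function $f:\mathcal X\to\mathbb R$ is continuous and constructible and has a unique minimizer $\vartheta$, which may lie on the boundary.

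(C) The errors $(W_t)$ form a martingale difference sequence with $\sup_tEW_t^2<\infty$.

No bound on $f$ or on the variances has to be known.

PROPOSITION 1. *Let $\mathcal C_d$ be the class of continuous constructible functions $g$ on closed boxes in $\mathbb R^d$ which have a unique minimizer $\vartheta(g)$, lying in the interior of the box. Then the map $g\mapsto\vartheta(g)$ is stable on $\mathcal C_d$.*

We now describe the procedure. After an affine change of variables, $\mathcal X\subset(0,1)^d$ and the center of this cube is an interior point of $\mathcal X$. Let $\Pi$ be the Euclidean projection onto $\mathcal X$. The function

$$\bar f(z)=f(\Pi z)+\|z-\Pi z\|,\qquad z\in[0,1]^d,$$

belongs to $\mathcal C_d$ and has minimizer $\vartheta$.

Enumerate the dyadic points of $[0,1]^d$ as $z_1,z_2,\dots$ in order of increasing denominator. List the pairs $(i,m)\in\mathbb N^2$ in order of increasing $i^2m$, and put $x_t=\Pi z_i$ if the $t$th pair is $(i,m)$. Since $\sum i^{-2}<2$, the index $i$ is used at least $\lfloor n/(2i^2)\rfloor$ times up to time $n$. Let $\bar Z_{i,n}$ be the mean of the corresponding observations plus $\|z_i-\Pi z_i\|$. A function $g$ is *compatible* at time $n\ge4$ if

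$$|g(z_i)-\bar Z_{i,n}|\le i^2\delta_n\quad\text{for all }i\le n^{1/4},\qquad \delta_n:=n^{-1/2}(\log n)^2.$$

In the proof we cover the members of $\mathcal C_d$ with domain $[0,1]^d$ by pieces $\mathcal P_1,\mathcal P_2,\dots$, and fix in each piece a sequence that is dense for the maximum norm. These choices depend on $d$ only. Take the first piece whose sequence contains a compatible function, and let $g_n$ be the first compatible function in that sequence. Put

$$\widehat\vartheta_n=\vartheta(g_n). \tag{3}$$

If there is no such function, take the center of the cube. This is a Borel function of the observations.

THEOREM 2. *Assume Conditions* (A)–(C). *There is a constant $C=C(f)$ such that, almost surely, the estimator* (3) *satisfies*

$$\|\widehat\vartheta_n-\vartheta\|\le n^{-1/2}(\log n)^C$$

*for all sufficiently large $n$.*

**4. Optimality.** In this section the errors are independent standard normal variables. A *procedure* chooses each $x_t\in\mathcal X$ as a measurable function of the past observations and of independent auxiliary randomness, and returns an estimate $\widetilde\vartheta_n$. Its design may depend on $n$.

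THEOREM 3. *Assume Condition* (A). *For every procedure, every $C>0$ and every infinite set $\mathcal N\subset\mathbb N$, there is a convex function $f$, analytic near $\mathcal X$ and with a unique interior minimizer $\vartheta$, such that*

$$\limsup_{n\to\infty,\ n\in\mathcal N}P_f\big(\|\widetilde\vartheta_n-\vartheta\|>n^{-1/2}(\log n)^C\big)\ge\tfrac12 .$$

The function in Theorem 3 does not vary with $n$. The two theorems therefore concern the same notion of rate.

COROLLARY 4. *Assume Condition* (A), *and let $(r_n)$ be a positive sequence. The following statements are equivalent.*

(i) *Some procedure satisfies $\|\widetilde\vartheta_n-\vartheta\|=O_P(r_n)$ for every $f$ obeying* (B).

(ii) *Some procedure does so for every convex $f$ that is analytic near $\mathcal X$ and has a unique minimizer.*

(iii) *$\sqrt n\,r_n/(\log n)^C\to\infty$ for every $C>0$.*

REMARK 5. (a) Theorem 2 is not uniform in $f$ and cannot be made so, even for polynomials of fixed degree. On $[-1,1]$ the functions $x^{2m}$ and $x^{2m}-n^{-1/2}x$ generate distributions with Kullback–Leibler divergence at most $1/2$. Their minimizers differ by a multiple of $n^{-1/(4m-2)}$. At a flat minimum the estimator is thus superefficient relative to the local minimax rate. The content of the theorem is that this can be arranged at all functions of the class simultaneously.

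(b) The balls about $\widehat\vartheta_n$ with radius $n^{-1/2}(\log n)^{\log\log n}$ involve no unknown quantity and eventually contain $\vartheta$ almost surely. We give no bound on the time from which this holds.

(c) The design in Theorem 2 does not depend on the data. By Corollary 4, sequential choice of the design does not enlarge the set of attainable rates.

(d) The estimator is a search through a countable list, not a recursion, and we do not provide an effective construction of that list. The results describe what the observations permit, not the cost of computing it.

(e) A general $p$-smooth function is not constructible. Condition (B) therefore neither contains nor is contained in the assumptions of [12].

**5. Examples.**

5.1. *Simulation models.* Let $Z_x=F(x,\xi)$, where $F$ is bounded, subanalytic and continuous in $x$, and $\xi$ has a subanalytic density. Uniform, triangular, truncated normal and truncated exponential inputs are admissible. Then $f$ is continuous by dominated convergence and constructible by [9]. Independent runs satisfy Condition (C). Only the uniqueness of the minimizer remains to be assumed.

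This covers finite-horizon queueing and inventory costs built from sums, products and maxima of such inputs. It also covers two-stage linear programs with subanalytic data and bounded continuous recourse cost. The statistician need not know $F$, the density or the dimension of $\xi$. Untruncated normal or exponential inputs are not covered in general.

5.2. *A logarithmic singularity.* Let $\xi_1,\xi_2,\xi_3$ be independent and uniform on $[0,1]$, and put

$$Z_x=(x-\xi_1\xi_2)_++(-x-\xi_3)_+,\qquad |x|\le1.$$

Then $f(x)=x^2/2$ for $x\le0$ and $f(x)=\frac34x^2-\frac12x^2\log x$ for $x>0$. No second derivative exists at the minimum, and no subanalytic function approximates $f$ there within $O(x^2)$. The zero of $f(x+c)-f(x-c)$ is displaced from the minimizer by an amount of order $c$. Theorem 2 applies.

5.3. *Flat and kinked minima.* Every function analytic near $\mathcal X$ is constructible. An example is

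$$f(x)=(x_2-a(x_1))^2+(x_1-\vartheta_1)^{2m}w(x),$$

with unknown analytic functions $a$ and $w>0$ and unknown $m$. Maxima of finitely many analytic functions, and largest eigenvalues of symmetric matrices with analytic entries, are constructible too. Whenever the minimizer is unique, Theorem 2 applies without any condition on ranks, multiplicities or transversality.

**6. Proofs.** We use four known results.

(F1) *Tameness* [13]. Given finitely many subanalytic functions on a bounded open subanalytic set, one can remove a closed nowhere dense null set so that the rest is a finite union of connected open subanalytic *cells*, on each of which the functions are analytic and of constant sign (possibly zero). The points at which a nonempty subanalytic set $A$ is not locally an analytic submanifold lie in a subanalytic set of dimension less than $\dim A$. A set defined by finitely many constructible inequalities meets the lines parallel to a coordinate axis in a bounded number of intervals.

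(F2) *Integration* [9]. If $h(x,y)$ is constructible and integrable in $y$ for every $x$, then $\int h(x,y)\,dy$ is constructible.

(F3) *Preparation* [19]. Let $g$ be subanalytic on $B\times(0,1)$, where $B$ is a box. The domain has a finite subanalytic partition into graphs and bands $\{x\in B',\ a(x)<y<b(x)\}$ such that on each band

$$g(x,y)=A(x)\,|y-\theta(x)|^{\rho}\,U(\psi(x,y)),$$

$$\psi(x,y)=\big(c(x),\ \alpha(x)|y-\theta(x)|^{-1/q},\ \beta(x)|y-\theta(x)|^{1/q}\big).$$

Here $\rho\in\mathbb Q$, $q\in\mathbb N$, the functions $a,b,A,\theta,\alpha,\beta$ and the vector function $c$ are subanalytic, and $\theta(x)\notin(a(x),b(x))$. The map $\psi$ is bounded, and $U$ is positive and analytic near the closure of its range.

(F4) *Tamm's theorem for log-analytic functions* [16]. For a constructible function on an open set there is an integer $M$ such that the function is analytic near every point near which it is of class $C^M$.

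By (F3), a constructible function of one variable $t$ has, as $t\downarrow0$, a convergent expansion in powers of some $t^{1/q}$ and finitely many powers of $\log t$. If it tends to zero, it is therefore $O(t^\gamma)$ for some $\gamma>0$. By (F2) this applies to the volume of $\{|g|>1/t\}$. Hence every subanalytic function $g$ on a bounded set is moderate.

LEMMA 6. *Let $h$ be constructible on a bounded open subanalytic set.*

(a) *The function equal to $1/|h|$ where $h\ne0$, and to zero elsewhere, is moderate.*

(b) *There is a moderate function $T\ge2$ with the following property for almost every $x$. The real cube of radius $1/T(x)$ about $x$ lies in the domain, and $h$ extends from it to a holomorphic function bounded by $T(x)$ on the polydisc of the same radius.*

PROOF. (a) Write $h=\sum_\mu u_\mu\ell^\mu$, where $\ell=(\log g_1,\dots,\log g_s)$ and the $u_\mu,g_i$ are subanalytic. We work on a cell for these functions and omit the terms that vanish on it. We use induction on the largest remaining multiindex $\mu$ in the graded lexicographic order.

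Put $h_0=h/u_\mu$. If $h_0$ is constant, $h$ is subanalytic and we are done. Otherwise some partial derivative $\partial_ih_0$ is nonzero almost everywhere. This derivative is a polynomial in $\ell$ with subanalytic coefficients, and all its monomials are smaller than $\ell^\mu$. By induction, $\{|\partial_ih_0|\le\sqrt t\}$ has volume $O(t^\gamma)$ for some $\gamma>0$. The set $\{|h_0|\le t,\ |\partial_ih_0|>\sqrt t\}$ meets each line in the $i$th direction in a bounded number of intervals, each of length at most $2\sqrt t$. Thus $1/h_0$ is moderate, and so is $1/h=(1/u_\mu)(1/h_0)$.

(b) The property is preserved by sums and products. It may be checked band by band, because the reciprocal of the distance to the boundary of a band is moderate.

Suppose that $g$ has the property and that $\eta>0$ has a moderate reciprocal. By Cauchy's estimate we can enlarge $T$ so that the extension stays within $\eta(x)$ of $g(x)$. Hence, for subanalytic $g\ne0$, the property passes to $|g|^\rho$ and $\log|g|$. For the same reason it passes from the components of $\psi$ to $U\circ\psi$. Now (F3) and induction on the number of variables prove it for subanalytic functions, and then for constructible ones. □

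Next we quantify the structure of one-dimensional slices. Let $k\in\mathbb N$ and $T\ge2$. A function $\varphi$ on $(0,1)$ is *$(k,T)$-regular* if, after modification at finitely many points, it satisfies (R1)–(R3) below for a set of *knots* in $[0,1]$. The knots include $0$ and $1$ and are at least $1/T$ apart.

(R1) At each knot $a$, on each side lying in $(0,1)$,

$$\varphi(a\pm u)=\sum_{e\in k^{-1}\mathbb Z,\ e\ge-k}\ \sum_{l=0}^kc^\pm_{e,l}\,u^e(\log u)^l,\qquad 0<u<1/T,$$

with $|c^\pm_{e,l}|\le T^{1+|e|}$.

(R2) About each point at distance $r>0$ from the knots, $\varphi$ extends holomorphically to the disc of radius $r/T$, with bound $Tr^{-k}$.

Call a coefficient $c^\pm_{e,l}$ *irregular* if $e\notin\mathbb N_0$ or $l\ge1$. At an interior knot, call $J_e=c^+_{e,0}-(-1)^ec^-_{e,0}$, $e\in\mathbb N_0$, the *jumps*. Irregular coefficients and jumps together are the *defects*, and $e$ is their order. All defects vanish exactly when both expansions come from one power series.

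(R3) Each coefficient and each jump of order at most $k$ is either zero or at least $1/T$ in modulus. Each interior knot has a nonzero defect of order at most $k$.

These conditions persist when $T$ is increased.

LEMMA 7. *Let $h$ be constructible on $B\times(0,1)$, where $B$ is a box. There are $k$ and a moderate function $T$ such that $h(x,\cdot)$ is $(k,T(x))$-regular for almost every $x$. The coefficients at the knot $0$ agree almost everywhere with constructible functions of $x$.*

PROOF. Apply (F3) to every subanalytic function occurring in $h$ and take a common refinement. Up to a null set, $B$ splits into finitely many cells $B'$. Over each of them there are analytic subanalytic functions $0=a_0<\dots<a_s=1$ such that all the preparations hold between consecutive graphs. We may assume that all functions of $x$ in these preparations, and all differences $\theta-a_i$, are analytic and of constant sign on $B'$.

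The functions $U$ and $\log U$ are holomorphic and bounded on a fixed complex neighborhood of the closure of the range of $\psi$. Since $\psi$ is bounded, it stays in this neighborhood when $y$ moves in a complex disc whose radius is a small fixed multiple of $|y-\theta(x)|$. This gives (R2) with knots $a_i(x)$, a sufficiently large $k$ and a subanalytic $T$.

Consider one side of $a_i$, and put $u=|y-a_i|$. If $\theta\ne a_i$, the same argument extends the prepared function holomorphically across $u=0$. If $\theta=a_i$, boundedness of $\psi$ forces $\alpha=0$, and the function equals $Au^\rho U(c,0,\beta u^{1/q})$. When it is positive, its logarithm is

$$\log A+\rho\log u+\log U(c,0,\beta u^{1/q}).$$

Multiplying out and using Cauchy's estimate gives (R1), again with a subanalytic $T$. Each coefficient is a polynomial in the functions of $x$ above, their powers and logarithms, and derivatives of $U$ and $\log U$ at the limiting value of $\psi$. It is therefore constructible and analytic on $B'$.

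Delete every interior knot whose defects all vanish identically on $B'$. Near such a knot $h(x,\cdot)$ is given by a power series with radius at least $1/T(x)$. Hence (R2) survives if $T$ is replaced by a fixed power of itself. Each remaining interior knot has a defect that is nonzero almost everywhere on $B'$, by analyticity.

Choose $k$ to be a multiple of all denominators, large enough for (R1) and (R2) and larger than the orders of these finitely many defects. By Lemma 6(a), a moderate enlargement of $T$ yields (R3). □

The next two lemmas are linear estimates. Since $T\ge2$, constant factors can be absorbed in $T^C$.

LEMMA 8. *Let $T\ge2$ and $\delta\ge e^{-T}$. Let $h$ be holomorphic and bounded by $T$ on the polydisc of radius $1/T$ about $x\in\mathbb R^m$, and real at real points. Let $Q$ be the real cube of radius $1/(2T)$ about $x$.*

(a) *If $\int_Q|h|^\varepsilon\le\delta^\varepsilon$, then $|D^\alpha h(x)|\le\delta T^C$, where $C=C(m,\varepsilon,\alpha)$.*

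(b) *There is $C=C(m)$ such that, if $|h|\le\delta$ on a $T^{-C}$-dense subset of $Q$, then $|h(x)|\le4\delta$.*

PROOF. A Taylor polynomial $P$ at $x$, of degree at most $CT$, approximates $h$ within $\delta$ on $Q$. In (a) we take its degree to be at least $|\alpha|$. Put $S=\max_Q|P|$. Markov's inequality bounds any fixed derivative of $P$ on $Q$ by $ST^C$. In particular, $|h|\ge S/2-\delta$ on the part of $Q$ within distance $T^{-C}$ of a maximum point of $|P|$. This gives $S\le\delta T^C$ in case (a) and $S\le4\delta$ in case (b). Both claims follow. □

LEMMA 9. *For every $k$ there is $C$ with the following property. Let $T\ge2$, $\delta\ge e^{-T}$ and*

$$\chi(u)=\sum_{e\in k^{-1}\mathbb Z,\ e\ge-k-1}\ \sum_{l=0}^kc_{e,l}\,u^e(\log u)^l,\qquad|c_{e,l}|\le T^{1+|e|}.$$

*If $|\chi|\le\delta$ on $[T^{-C},1/(4T)]$, then $|c_{e,l}|\le\delta T^C$ for $e\le k$. If in addition no negative exponent occurs, then $\int_0^{1/(4T)}|\chi|\le\delta T^C$.*

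PROOF. We use the Blaschke product technique for Müntz systems; compare [5]. Put $e_0=k+1$ for the first claim and $e_0=0$ for the second. For $0<v\le1$,

$$v^{ke_0}\chi\Big(\frac{v^k}{4T}\Big)=\sum_{j\ge0}\sum_{l=0}^kb_{j,l}\,v^j(\log v)^l,\qquad|b_{j,l}|\le T^C4^{-j/k}.$$

Let $P$ be the sum over $j\le N$. Choose $k(2k+1)\le N\le CT$ so that the remainder is at most $\delta$ on $(0,1]$. The Mellin transform

$$\widehat P(z)=\int_0^1P(v)v^{z-1}dv=\sum_{j\le N}\sum_{l=0}^k\frac{(-1)^l\,l!\,b_{j,l}}{(z+j)^{l+1}}$$

satisfies, for $s>0$,

$$\frac1{2\pi}\int|\widehat P(s+it)|^2dt=\int_0^1P(v)^2v^{2s-1}dv.$$

The function

$$G(z)=\prod_{j=0}^N\Big(\frac{z+j}{z-1-j}\Big)^{k+1}$$

has modulus one on $\operatorname{re}z=1/2$. The product $G\widehat P$ is rational, vanishes at infinity and has no pole in $\operatorname{re}z\le1/2$. It thus lies in the Hardy space $H^2$ of that half-plane. Its $L^2$ norm on $\operatorname{re}z=1/4$, and its modulus on $\operatorname{re}z\le1/4$, are at most $C\|P\|_2$.

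On the line $\operatorname{re}z=1/4$ we have

$$|1/G(z)|\le\prod_{j=0}^N\Big(\frac{j+3/4}{j+1/4}\Big)^{k+1}\le T^C.$$

The bound $|1/G|\le T^C$ also holds on the circles $|z+i|=1/4$, $0\le i\le k(2k+1)$, because there the $j$th factor is at most $1+C/(j+1)$. Plancherel's identity and Cauchy's formula yield

$$\int_0^1P^2v^{-1/2}dv\le T^C\|P\|_2^2,\qquad |b_{i,l}|\le T^C\|P\|_2\quad(i\le k(2k+1)). \tag{4}$$

By the first inequality, an interval $[0,T^{-C'}]$ carries at most half of $\int P^2$. If the constant in the hypothesis is large enough, then $|P|\le2\delta$ on the rest of $[0,1]$. Hence $\|P\|_2\le3\delta$.

The $c_{e,l}$ with $e\le k$ are linear combinations of the $b_{i,l}$ in (4), with weights at most $T^C$. This proves the first claim. The second follows from $\|P\|_2\le3\delta$ by a change of variables. □

We can now compare functions whose knots differ.

LEMMA 10. *Given $k$ and $\varepsilon$, there is $C$ with the following property. Let $\varphi,\tilde\varphi$ be $(k,T)$-regular, $\delta\ge e^{-T}$ and $\|\varphi-\tilde\varphi\|_\varepsilon\le\delta$.*

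(a) *Their coefficients of order at most $k$ at the knot $0$ differ by at most $\delta T^C$.*

(b) *Every interior knot of $\varphi$ at which $\varphi$ is continuous lies within $\delta T^C$ of a knot of $\tilde\varphi$.*

(c) *If both functions are continuous on $[0,1]$, then $|\int\varphi-\int\tilde\varphi|\le\delta T^C$.*

PROOF. The quantities to be estimated are all at most $T^C$. We may therefore assume $\delta\le T^{-C_0}$, where $C_0$ will be chosen last. By (R2) and Lemma 8(a),

$$|\varphi(y)-\tilde\varphi(y)|\le\delta(T/r)^C \tag{5}$$

whenever $y$ has distance at least $r$ from both sets of knots. Lemma 9, with $T$ replaced by a fixed power, now gives (a).

*Step 1. Rough location of the knots.* Fix a large constant $A$, and let $a$ be an interior knot of $\varphi$. Suppose that $\tilde\varphi$ has no knot within $T^{-A}$ of $a$. By (R2), it is given near $a$ by a power series whose $e$th coefficient is at most $T^{C(A)(1+e)}$.

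Apply (5) and Lemma 9 to $\varphi-\tilde\varphi$ on both sides of $a$, with $T$ replaced by a power depending on $A$. A power series has no defects, so all defects of $\varphi$ of order at most $k$ are bounded by $\delta T^{C(A)}$. For large $C_0$ this contradicts (R3). Hence $\tilde\varphi$ has a knot $\tilde a=a+\eta$ with $|\eta|\le T^{-A}$, and this knot is interior.

*Step 2. Precise location.* Put $\varphi_\pm(u)=\varphi(a\pm u)$, $\tilde\varphi_\pm(u)=\tilde\varphi(\tilde a\pm u)$ and

$$\chi_\pm=\varphi_\pm-\tilde\varphi_\pm\pm\eta\,\tilde\varphi_\pm'.$$

These functions obey the coefficient bound of Lemma 9 with $T$ replaced by $T_1=T^{C}$, where $C$ does not depend on $A$. Let $I$ be the corresponding interval in that lemma. Take $A$ so large that $2|\eta|\le\min I$. Since $\tilde\varphi(a\pm u)=\tilde\varphi_\pm(u\mp\eta)$, Taylor's formula and (5) give $|\chi_\pm|\le(\delta+\eta^2)T^C$ on $I$. Therefore

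$$\text{all coefficients of }\chi_\pm\text{ of order at most }k\text{ are bounded by }(\delta+\eta^2)T^{C_1}, \tag{6}$$

where $C_1$ does not depend on $A$.

In particular, the coefficients of $\varphi_\pm$ and $\tilde\varphi_\pm$ of order at most $k$ differ by at most $(\delta+|\eta|)T^C$. For large $A$ and $C_0$ this is less than $1/(2T)$. By (R3), the same coefficients and the same jumps of order at most $k$ vanish for both functions.

Now let $\varphi$ be continuous at $a$. Suppose first that, on one side, an irregular coefficient of order at most $k$ is nonzero. Among these choose $c_{e,l}$ with the smallest $e$, and then the largest $l$. Continuity gives $e>0$. The coefficient of $u^{e-1}(\log u)^l$ is irregular, so on that side it vanishes for both functions. Its value in $\chi_\pm$ is thus $\pm\eta e\tilde c_{e,l}$.

If there is no such irregular coefficient, choose the smallest $e\le k$ with $J_e\ne0$. Continuity gives $e\ge1$. The jump of order $e-1$ of the pair $\chi_\pm$ equals

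$$J_{e-1}-\tilde J_{e-1}+\eta e\big(\tilde c^+_{e,0}-(-1)^e\tilde c^-_{e,0}\big)=\eta e\tilde J_e.$$

In both cases (R3) and (6) imply

$$|\eta|/(kT)\le2(\delta+\eta^2)T^{C_1}.$$

For large $A$ the quadratic term can be absorbed on the left. This proves (b). The constants are chosen in the order $C_1,A,C_0$.

*Step 3. Integrals.* If both functions are continuous, (b) pairs their knots bijectively with displacements at most $\delta T^C$. For each pair, including the end points, (5) and the mean value theorem give $|\varphi_\pm-\tilde\varphi_\pm|\le\delta T^C$ on $I$. No negative exponents occur, so Lemma 9 yields

$$\int_0^{1/(4T_1)}|\varphi_\pm-\tilde\varphi_\pm|\le\delta T^C.$$

Remove these one-sided neighborhoods of the knots. At most $T$ intervals remain for each function. Corresponding end points differ by at most $\delta T^C$, the functions are bounded by $T^C$, and (5) applies on the overlaps. Summation proves (c). □

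We shall use some elementary properties of stable maps. Compositions of stable maps are stable. A class may always be split into countably many subclasses. Thus integers, boxes and finite bounds attached to a function may be taken to be the same for the two functions being compared.

Restriction to a smaller box and the addition of dummy variables are stable operations. By the Cauchy–Schwarz inequality, a map $\Phi$ is stable if $|\Phi h-\Phi\tilde h|$ is bounded pointwise by a fixed moderate function times $\sum_i|\Phi_ih-\Phi_i\tilde h|$, with finitely many stable $\Phi_i$. Intervals are rescaled to $(0,1)$ when Lemmas 7 and 10 are applied.

LEMMA 11. *The following operations on constructible functions are stable.*

(a) *Integration over some of the variables, ranging in a closed box, of a function that is continuous in those variables.*

(b) *Passage from $h(x,r)$ to a given coefficient $c_{e,l}(x)$, $e\le0$, of its expansion as $r\downarrow0$.*

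(c) *Passage from a continuous function $H\ge0$ on $Q\times(0,1)$, where $Q$ is a closed box, to $D=\operatorname{dist}^2(\cdot,A)$ on $Q$. Here*

$$A=\Big\{y\in Q:\ \limsup_{r\downarrow0}\int_{Q\cap U_\rho(y)}H(z,r)\,dz=\infty\ \text{ for all }\rho>0\Big\}$$

*is assumed to be nonempty and nowhere dense. In this case $D$ and $A$ are subanalytic.*

PROOF. For (a) it suffices, by (F2), to integrate over one variable. In (a) and (b), restrict to functions for which Lemma 7 holds with a given $k$ and with $\int T^{1/j}\le j$ for a given integer $j$. Let $\|h-\tilde h\|_\varepsilon\le\delta$ and put

$$\delta(x)=\delta+\|h(x,\cdot)-\tilde h(x,\cdot)\|_\varepsilon,\qquad T_*(x)=T(x)+\tilde T(x)+\log(1/\delta).$$

By Lemma 10, the results of the operation differ by at most $\delta(x)T_*(x)^C$ at almost every $x$. Fubini's theorem gives $\int\delta(x)^\varepsilon dx\le C\delta^\varepsilon$. The Cauchy–Schwarz inequality now yields (2) for small $\varepsilon'$.

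(c) The set $A$ is closed. Fix an integer $R>(\operatorname{diam}Q)^2$ and define

$$F(x,s,r)=\int_QH(y,r)\,(s-\|x-y\|^2)_+\,dy,\qquad x\in Q,\ 0<s<R.$$

This function is constructible and, by (a), depends stably on $H$. As $r\downarrow0$, it is bounded if $s<D(x)$, by compactness, and unbounded if $s>D(x)$.

Order the finitely many unbounded monomials $r^e(\log r)^l$ in its expansion by decreasing growth. Denote their coefficients by $\varphi_1(x,s),\dots,\varphi_p(x,s)$. By (b), these constructible functions depend stably on $H$. Up to a null set,

$$\{s<D(x)\}=\{\varphi_1=\dots=\varphi_p=0\}. \tag{7}$$

Take cells on which all $\varphi_i$ are analytic. Up to a null set, the right side of (7) is the union of the cells on which they all vanish identically. Two open sets that differ by a null set have the same closure. Since $D$ is continuous and positive on a dense set, it follows that $\{x\in Q,\ 0\le s\le D(x)\}$ is subanalytic. Hence so are $D$ and $A$. In particular, $A$ is a null set.

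For almost every $x$ we have $0<D(x)<R$, and all $\varphi_i(x,\cdot)$ are regular and vanish on $(0,D(x))$. By (7), they do not all vanish on a right neighborhood of $D(x)$. Let $i$ be the first index for which $\varphi_i(x,\cdot)$ vanishes on no such neighborhood. Then $D(x)$ is a knot of $\varphi_i(x,\cdot)$.

For almost all $s$ near $D(x)$, the value $\varphi_i(x,s)$ is the limit of $F(x,s,r)$ divided by the $i$th monomial. Now $F$ is convex in $s$. Up to sign, $\varphi_i(x,\cdot)$ is therefore a finite convex function near $D(x)$, and so it is continuous there.

Compare with a second function $\tilde H$, and define $\delta(x)$ and $T_*(x)$ as above from all the pairs $\varphi_i,\tilde\varphi_i$. By Lemma 10(b), $\tilde\varphi_i(x,\cdot)$ has a knot within $\delta(x)T_*(x)^C$ of $D(x)$. If this bound is less than $1/T_*(x)$, the knot is interior, and so it is at least $\tilde D(x)$. After enlarging $C$ to cover the other case, we obtain

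$$\tilde D(x)\le D(x)+\delta(x)T_*(x)^C.$$

The reverse inequality follows by symmetry. Integration as before proves stability. □

PROOF OF PROPOSITION 1. We use induction on $d$. Let $g\in\mathcal C_d$ have minimizer $\vartheta$. All choices of integers and boxes below range over countable sets, so they may depend on $g$.

*Step 1. Recovering singularities.* Let $h$ be continuous and constructible on a box having $\vartheta$ in its interior, and suppose that $h$ is not analytic near $\vartheta$. Choose a closed box $Q$ inside the interior of the first, with $\vartheta$ in its own interior. For an even integer $M$ and a small rational $\tau>0$, put

$$H(y,r)=r^{-2M}\sum_{i=1}^d\Big(\sum_{j=0}^M(-1)^j\binom Mjh(y+j\tau re_i)\Big)^2,\qquad y\in Q,$$

where $e_1,\dots,e_d$ are the unit vectors. For functions with a common bound,

$$|H-\tilde H|(y,r)\le Cr^{-2M}\sum_{i,j}|h-\tilde h|(y+j\tau re_i).$$

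Hence $h\mapsto H$ is stable.

Let $A$ be the set of Lemma 11(c). It contains no point near which $h$ is analytic, so it is nowhere dense. If $\vartheta\notin A$, the difference quotients are bounded in $L^2$ near $\vartheta$. All distributional derivatives $\partial_i^Mh$ are then square integrable there. The operator $\sum_i\partial_i^M$ is elliptic. By elliptic regularity and Sobolev's embedding, $h$ is of class $C^{M-d}$ near $\vartheta$. For large $M$ this contradicts (F4).

We have obtained a compact subanalytic set $A(h)$ which contains $\vartheta$ and consists of points where $h$ is not analytic. Its squared distance function depends stably on $h$.

*Step 2. Reduction to an analytic function.* We construct a function $h_*$, depending stably on $g$, which is analytic and nonconstant near $\vartheta$ and has a minimum at $\vartheta$. If $g$ is analytic near $\vartheta$, take $h_*=g$. Otherwise start with $A_1=A(g)$.

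Suppose that $A_i\ni\vartheta$ has been constructed and that $D_i=\operatorname{dist}^2(\cdot,A_i)$ depends stably on $g$. If $D_i$ is analytic near $\vartheta$, take $h_*=D_i$. It is nonconstant there because $A_i$ is nowhere dense.

If not, apply Step 1 to $D_i$. Let $D'$ be the squared distance to $A(D_i)$, and set

$$A_{i+1}=A_i\cap A(D_i).$$

This is the set associated by Lemma 11(c) with $H(y,r)=(D_i(y)+D'(y)+r)^{-d}$. Indeed, $H$ is locally bounded away from $A_{i+1}$, while $H(y,r)\ge(2\|y-y_0\|^2+r)^{-d}$ for $y_0\in A_{i+1}$. Since $H$ depends stably on $g$, so does $D_{i+1}$.

Near a point where $A_i$ is an analytic submanifold, $D_i$ is analytic, by the inverse function theorem applied to the normal bundle. Hence (F1) gives $\dim A_{i+1}<\dim A_i$. All these sets contain $\vartheta$, so the construction stops after finitely many steps.

*Step 3. A hypersurface through the minimizer.* Let $m$ be the least positive order of a derivative of $h_*$ that does not vanish at $\vartheta$. Then $m\ge2$. For a suitable $\alpha$ with $|\alpha|=m-1$, and after a permutation of the coordinates, $G=D^\alpha h_*$ satisfies $G(\vartheta)=0$ and $\partial_dG(\vartheta)\ne0$.

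Choose a small closed box $Q'\times I$, with $\vartheta$ in its interior, such that:

- $h_*$ is holomorphic and bounded on a complex neighborhood of the box;
- $|\partial_dG|$ is bounded away from zero on the box;
- the zero set of $G$ in the box is the graph of an analytic function $\gamma:Q'\to\operatorname{int}I$.

After a countable subdivision, the box, $\alpha$, the neighborhood and the bounds are common to the functions being compared. Apply Lemma 8(a) to $h_*-\tilde h_*$, with $T$ of order $\log(1/\delta)$. Together with the lower bound on $|\partial_dG|$, it shows that $\|g-\tilde g\|_\varepsilon\le\delta$ implies

$$\sup_{Q'}|\gamma-\tilde\gamma|\le C\sup_{Q'\times I}|G-\tilde G|\le\delta(\log(1/\delta))^C \tag{8}$$

for small $\delta$. The functions $\gamma$ also have a common Lipschitz constant. If $d=1$, then $\gamma=\vartheta$ and the proof is complete.

*Step 4. Restriction.* For $d>1$, write $\vartheta=(\vartheta',\gamma(\vartheta'))$. The function $g_1(x')=g(x',\gamma(x'))$ belongs to $\mathcal C_{d-1}$ and has minimizer $\vartheta'$. By continuity,

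$$g_1(x')=\lim_{r\downarrow0}\ r^{-2}\int_Ig(x',y)\,(r-|y-\gamma(x')|)_+\,dy.$$

The integrand is constructible, continuous in $y$ and, by (8), depends stably on $g$. The limit is the coefficient $c_{0,0}$ of the expansion in $r$. Lemma 11(a) and (b) show that $g\mapsto g_1$ is stable.

By induction, $g\mapsto\vartheta'$ is stable. Inequality (8) and the common Lipschitz bound give the same for the last coordinate $\gamma(\vartheta')$. □

PROOF OF THEOREM 2. *Step 1. Choice of the pieces.* Let $g\in\mathcal C_d$ have domain $[0,1]^d$, and let $T_g$ be the function of Lemma 6(b). The mean of $g-\min g$ over $U_r(\vartheta(g))$ is constructible in $r$ and tends to zero. Hence there is an integer $j$ such that $|g|\le j$, $\int T_g^{1/j}\le j$, the ball $U_{1/j}(\vartheta(g))$ lies in the cube, and

$$\frac1{\operatorname{vol}U_r}\int_{U_r(\vartheta(g))}g\le\min g+jr^{1/j},\qquad0<r\le1/j. \tag{9}$$

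Subdivide the pieces of Proposition 1 so that one $j$ serves for all members of a piece. These are the pieces $\mathcal P_1,\mathcal P_2,\dots$ used in (3).

*Step 2. The observation errors.* Let $S_{i,m}$ be the sum of the first $m$ errors belonging to the index $i$. The design is deterministic, so this is a martingale in $m$. With $\sigma^2=\sup_tEW_t^2$, Doob's inequality gives

$$P\Big(\max_{m\le2^s}|S_{i,m}|>i\,s\,2^{s/2}\Big)\le\frac{\sigma^2}{i^2s^2},\qquad i,s\ge1.$$

By the Borel–Cantelli lemma, there is an almost surely finite $K$ with $|S_{i,m}|\le Ki\sqrt m\log(2m)$ for all $i$ and $m$. For $i\le n^{1/4}$ and $n\ge4$, the number of replications lies between $n/(4i^2)$ and $n$. Thus, almost surely for large $n$,

$$|\bar Z_{i,n}-\bar f(z_i)|\le\tfrac12i^2\delta_n,\qquad i\le n^{1/4}.$$

Fix such a sample path, and let $\bar f\in\mathcal P_{\nu_*}$. Every function within $\delta_n/2$ of $\bar f$ in the maximum norm is compatible. For large $n$, therefore, $g_n$ is selected from one of $\mathcal P_1,\dots,\mathcal P_{\nu_*}$, and

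$$|g_n(z_i)-\bar f(z_i)|\le2i^2\delta_n,\qquad i\le n^{1/4}. \tag{10}$$

*Step 3. From the design points to the cube.* For almost every $x$ put $T=T_{g_n}(x)+T_{\bar f}(x)+\log n$. There is $C=C(d)$ such that the points $z_i$, $i\le T^C$, meet the density requirement of Lemma 8(b). If $T^C\le n^{1/4}$, that lemma and (10) give

$$|g_n(x)-\bar f(x)|\le8T^{2C}\delta_n.$$

Otherwise $T^{2C}\delta_n\ge1$, and the same bound holds with another constant because the functions are uniformly bounded. Integration yields $\varepsilon>0$ and $C$, depending only on $f$, such that for large $n$

$$\|g_n-\bar f\|_\varepsilon\le n^{-1/2}(\log n)^C. \tag{11}$$

*Step 4. Conclusion.* Let a piece $\mathcal P_\nu$ be selected for all $n$ in an infinite set $\mathcal N$. It need not contain $\bar f$, so we first check consistency along $\mathcal N$.

By (11) and boundedness, $g_n\to\bar f$ in $L^1$. Since $\bar f$ is continuous, $\limsup\min g_n\le\min\bar f$. If $\theta$ is a limit point of $\vartheta(g_n)$, $n\in\mathcal N$, then (9) shows that the mean of $\bar f$ over $U_r(\theta)$ is at most $\min\bar f+jr^{1/j}$. Letting $r\downarrow0$ gives $\theta=\vartheta$.

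Now fix a large $n\in\mathcal N$. By (11), $\|g_n-g_m\|_\varepsilon\le n^{-1/2}(\log n)^{C+1}$ for all sufficiently large $m\in\mathcal N$. Both functions lie in $\mathcal P_\nu$, so (2) gives

$$\|\vartheta(g_n)-\vartheta(g_m)\|\le n^{-1/2}(\log n)^{C_\nu}$$

with a deterministic $C_\nu$. Let $m\to\infty$, and take the largest $C_\nu$ over $\nu\le\nu_*$. □

PROOF OF THEOREM 3. We superpose independent perturbations, one for each of a sparse sequence of sample sizes. This is the usual route to lower bounds at a fixed function; compare [4]. Normalize $\mathcal X$ as in Section 3, and choose an integer $m$ with $2m-2>C$. For an increasing sequence $n_j\in\mathcal N$ put

$$\eta_j=\frac{(\log n_j)^{2m-2}}{\sqrt{n_j}},\qquad N_j=\frac{\log n_j}{32m},\qquad K_j(z)=\Big(\frac{\sin N_jz}{N_jz}\Big)^{2m}.$$

For complex $|z|\le4$ we have $|K_j(z)|\le e^{8mN_j}=n_j^{1/4}$. For real $y$ we have $0\le K_j(y)\le1$ and $|y|^{2m-1}K_j(y)\le N_j^{1-2m}$.

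Choose $\tau\le1/10$ so that the closed ball of radius $\tau$ about the center of the cube lies in the interior of $\mathcal X$. Let $(n_j)$ grow so fast that

$$\sum_j\eta_jn_j^{1/4}\le\tau,\qquad\sum_{i>j}\eta_i\le1/n_j.$$

For $\omega\in\{0,1\}^{\mathbb N}$ define $\Psi_0(z)=z-1/2$ and

$$\Psi_j(z)=\Psi_{j-1}(z)-\omega_j\eta_jK_j(z-\theta_{j-1}),$$

where $\theta_{j-1}$ is the zero of $\Psi_{j-1}$ in $[0,1]$. Inductively, $|\Psi_j-\Psi_0|\le\tau$ on $|z|\le3$. Cauchy's estimate gives $|\Psi_j'-1|\le\tau$ and $|\Psi_j''|\le\tau$ on $[0,1]$, so these zeros exist and are unique. The limit $\Psi_\omega$ is holomorphic for $|z|<3$ and obeys the same bounds. Set

$$f_\omega(x)=\Psi_\omega(x_1)^{2m}+\sum_{i=2}^d(x_i-1/2)^2.$$

This function is analytic. It is convex on the cube because $(2m-1)(\Psi_\omega')^2+\Psi_\omega\Psi_\omega''>0$. Its unique minimizer $\vartheta_\omega$ lies in the interior of $\mathcal X$.

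Let $\omega$ and $\omega'$ differ only in the $j$th coordinate, and put $y=x_1-\theta_{j-1}$. On $[0,1]$,

$$\big|\,|\Psi_\omega-\Psi_{\omega'}|-\eta_jK_j(y)\big|\le2/n_j,\qquad|\Psi_\omega|,\,|\Psi_{\omega'}|\le2|y|+2\eta_j.$$

It follows that, uniformly in $\omega$,

$$\sup|f_\omega-f_{\omega'}|=O\big(\eta_jN_j^{1-2m}+\eta_j^{2m}+n_j^{-1}\big)=o(n_j^{-1/2}).$$

The zeros of $\Psi_\omega$ and $\Psi_{\omega'}$ lie within $3\eta_j$ of $\theta_{j-1}$, where $K_j(y)=1-o(1)$. Hence $\|\vartheta_\omega-\vartheta_{\omega'}\|\ge\eta_j/2$ for large $j$.

By the chain rule, the Kullback–Leibler divergence between the two experiments with $n_j$ observations is at most $\frac12n_j\sup|f_\omega-f_{\omega'}|^2=o(1)$, whatever the design. By Pinsker's inequality, the two probabilities of an error of at least $\eta_j/4$ add up to at least $1-o(1)$.

Let the $\omega_j$ be independent fair bits. Averaging and Fatou's lemma give

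$$E_\omega\limsup_{j\to\infty}P_{f_\omega}\big(\|\widetilde\vartheta_{n_j}-\vartheta_\omega\|\ge\eta_j/4\big)\ge\tfrac12.$$

Thus the upper limit is at least $1/2$ for some $\omega$. Since $\eta_j/4>n_j^{-1/2}(\log n_j)^C$ for large $j$, the theorem follows. □

PROOF OF COROLLARY 4. Theorem 2 shows that (iii) implies (i), and (i) clearly implies (ii). If (iii) fails, there is $C$ such that $r_n=O(n^{-1/2}(\log n)^C)$ along an infinite set $\mathcal N$. Theorem 3, applied with $C+1$, then contradicts (ii). □
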